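\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}
\newtheorem{ex}{Example}
\newtheorem{as}{Assumption}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\XX}{\mathbb X}
\newcommand{\RR}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\im}{\mathsf i}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{How Inefficient Are Knight--Walras Equilibria?\\[4pt]
\large Sharp Bounds without Aggregate Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sublinear prices can prevent efficient risk sharing. We determine how often and by how much, for finite economies without aggregate uncertainty in which multiple prior agents share the market's priors and have differentiable, strictly concave Bernoulli utilities. Inefficiency is generic in endowments for every nonlinear pricing expectation if and only if there are at least four agents. With two or three agents, a slight doubt about the fairness of a coin gives economies in which the share of endowments with an efficient equilibrium tends to one. We also find the exact worst--case welfare loss under free disposal. For two agents it is $\tanh(D/4)$, where $D$ is the Hilbert diameter of the set of priors. These results correct the generic inefficiency and discontinuity theorems of Bei\ss ner and Riedel (2016).
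\end{abstract}

\medskip
{\footnotesize\noindent{\it Key words and phrases:} Knightian Uncertainty, Sublinear Prices, Generic Inefficiency\\
{\it JEL subject classification: D51, D61, D81}}

\newpage

\section{Introduction}

A market that does not know the distribution of future states may charge for each net trade its highest expected value over a set of priors $\PP$. Bei\ss ner and Riedel (2016), henceforth BR, build their notion of Knight--Walras equilibrium on this pricing rule. Their benchmark is an economy with finitely many states, no aggregate uncertainty, and risk averse multiple prior agents who also use $\PP$. For this benchmark they state two negative results. Arrow--Debreu equilibria survive as Knight--Walras equilibria only on a null set of endowments, and a small amount of uncertainty stops all trade.\footnote{These are Theorems 3 and 6.1 of BR. The abstract of the published version, Beissner and Riedel (2019), also announces generic inefficiency and non--robustness. We have not compared the hypotheses of the published theorems, and all our references are to the 2016 version.} We ask how far results of this kind can go. We stay in the benchmark throughout and take Bernoulli utilities to be differentiable.

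The answer on generic inefficiency depends on the number $I$ of agents. Let $N$ be the set of endowments with an efficient equilibrium, and let $d\ge1$ be the dimension of $\PP$. We prove a lower bound on the codimension of $N$ that holds for every $\PP$ and is attained when the affine hull of $\PP$ is generic. The bound is at least $(I-3)d$, so four agents always suffice for generic inefficiency. With two or three agents and enough states, $N$ has interior points for generic $\PP$, however small its diameter.

The number four comes from a count. Full insurance is supported by the state prices $\psi=Q/P$, where $Q\in\PP$ is a prior used by the agents and $P\in\PP$ a prior used by the market. Together they supply $2d$ parameters. Efficiency requires that the values of net trades be free of ambiguity in the mean, which imposes $d$ equations for every agent but one. The proof in BR takes $\psi$ to be constant and so loses these parameters.

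We next show that with two or three agents $N$ can fill almost the whole space. A coin is tossed $n$ times. It is fair, except that with an unknown probability of at most $\epsilon$ it has a given bias. As $n$ grows, the Lebesgue share of endowments with an efficient equilibrium tends to one. With a fourth agent, the share is zero for every $n$.

Finally, we measure the size of the inefficiency. For every $\PP$ and $I$ we compute the infimum, over endowments, utilities and equilibria, of the coefficient of resource utilization of Debreu (1951). As in BR, equilibria may involve disposal. The loss vanishes as $\PP$ shrinks to a single prior of full support, uniformly in endowments and risk attitudes. It follows that all Knight--Walras equilibria converge to the Arrow--Debreu equilibrium. The no--trade argument of BR assumes that markets clear exactly, which their definition does not imply.

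Our starting point is Theorem 2 of BR, which links the two equilibrium concepts through net trades that are ambiguity--free in the mean. That condition appears earlier in Riedel and Beissner (2014). Full insurance and its supporting prices are treated by Billot et al.\ (2000) and Chateauneuf, Dana, and Tallon (2000). Counting agents against free parameters is familiar from Geanakoplos and Polemarchakis (1986), whose inefficiency theorem assumes an upper bound on the number of agents. Echenique and Pourbabaee (2024) use volume estimates to study risk sharing with many states. The inequality behind the constant $\tanh(D/4)$ belongs to the theory of Birkhoff (1957); see Reeb, Kastoryano, and Wolf (2011) and Cohen and Fausti (2023).

Section 2 sets up the economy and characterizes $N$. Section 3 gives its dimension, and Section 4 treats the coin. Section 5 computes the worst--case loss, and Section 6 concludes. The two longer proofs are in the Appendix.

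\section{Efficient Knight--Walras Equilibria}

\subsection{The Economy}

The state space $\Omega$ has $S\ge2$ elements, $\XX=\RR^\Omega$, and $\Delta\subset\XX$ is the probability simplex. Products, quotients and powers of vectors are taken state by state. We identify numbers with constant vectors and write $\langle x,y\rangle=\sum_\omega x(\omega)y(\omega)$.

A \emph{set of priors} is a nonempty, compact, convex set $\PP\subset\inte\Delta$. It defines the sublinear expectation $\EE X=\max_{P\in\PP}E^PX$. Let $d$ be the dimension of $\PP$, and put
$$V=\spn\PP,\qquad W=V^\perp=\{w\in\XX: E^Pw=0\text{ for all }P\in\PP\}.$$
Thus $\dim V=d+1$ and $\dim W=S-1-d$.

There are $I\ge2$ agents. Their endowments lie in
$$M=\Big\{e\in\XX_{++}^I:\ \sum_i e^i=1\Big\}.$$
Dropping $e^I$ identifies $M$ with an open subset of $\XX^{I-1}$. We write $\mu$ for Lebesgue measure on $M$, normalized to $\mu(M)=1$. The following assumption is in force throughout.

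\begin{as}\label{A}
$U^i(c)=\min_{P\in\PP}E^Pu^i(c)$, where $u^i:\RR_+\to\RR$ is continuous, strictly increasing, strictly concave, and continuously differentiable on $(0,\infty)$.
\end{as}

\begin{defi}[BR]\label{KW}
A state price $\psi\in\XX_+$ and an allocation $c\in\XX_+^I$ form a \emph{Knight--Walras equilibrium} if $\sum_ic^i\le1$ and each $c^i$ maximizes $U^i$ on
$$\mathbb B(\psi,e^i)=\{x\in\XX_+:\EE\,\psi(x-e^i)\le0\}.$$
\end{defi}

If we keep the utility functions and replace $\EE$ by $E^P$ in the budget sets, we obtain the Arrow--Debreu equilibria of the linear economy $\cE^{\{P\}}$. An equilibrium is \emph{efficient} if its allocation is Pareto optimal.

\begin{ex}\label{const}
One equilibrium can always be written down. Let $\psi=1$ and $c^i=\min_{P\in\PP}E^Pe^i$. These constant plans are affordable, and their sum is at most one. If $P$ attains the minimum for agent $i$, every affordable $x$ satisfies $U^i(x)\le u^i(E^Px)\le u^i(c^i)$. This equilibrium wastes resources as soon as $E^Pe^i$ depends on $P$ for some $i$.
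\end{ex}

\begin{lem}\label{foc}
In a Knight--Walras equilibrium, $\psi$ is strictly positive. If $c^i$ is strictly positive, there are $P,Q\in\PP$ and $\lambda>0$ with ${u^i}'(c^i)\,Q=\lambda\psi P$.
\end{lem}

\begin{proof}
Utility increases strictly in each state, so no price can vanish. The plan $e^i/2$ then satisfies the budget constraint strictly. By the Kuhn--Tucker theorem, some supergradient of $U^i$ at $c^i$ equals $\lambda\ge0$ times a subgradient of $x\mapsto\EE\,\psi(x-e^i)$. The subdifferential of a maximum of smooth convex functions over a compact set is the convex hull of the active gradients. Hence the supergradient lies in ${u^i}'(c^i)\PP$ and the subgradient in $\psi\PP$. The former is not zero, so $\lambda>0$.
\end{proof}

\subsection{The Endowments that Admit Efficiency}

\begin{pro}\label{char}
For $e\in M$, the following are equivalent.
\begin{enumerate}
\item[(a)] There is an efficient Knight--Walras equilibrium.
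\item[(b)] For some $P\in\PP$, an Arrow--Debreu equilibrium of $\cE^{\{P\}}$ is a Knight--Walras equilibrium.
\item[(c)] There are $P,Q\in\PP$ and numbers $a^i$ such that
\begin{equation}\label{key}
\frac QP\,(e^i-a^i)\in W\qquad\text{for } i=1,\dots,I-1.
\end{equation}
\end{enumerate}
\end{pro}

\begin{proof}
The first welfare theorem shows that (b) implies (a).

Let $(\psi,c)$ be efficient and fix $R\in\PP$. The allocation $(E^Rc^i)$ is feasible. By Jensen's inequality every agent weakly prefers it to $c$, and strictly so if $c^i$ is not constant. Hence each $c^i$ is a constant $a^i$, and $\sum_ia^i=1$ by monotonicity. Lemma \ref{foc}, applied to an agent with $a^i>0$, shows that $\psi$ is a multiple of some $Q/P$. For every $R\in\PP$, the numbers $E^R\psi(a^i-e^i)$ are nonpositive and add up to zero. So they all vanish, which is (c).

Assume (c). With $a^I=1-\sum_{i<I}a^i$, condition \eqref{key} also holds for $i=I$. Taking the expectation under $P$ gives $a^i=E^Qe^i>0$. Let $\psi=Q/P$. Then
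$$a^i\in\mathbb B(\psi,e^i)\subset\{x\in\XX_+:E^Qx\le a^i\}.$$
The set on the right is the budget set in $\cE^{\{P\}}$, and on it $U^i(x)\le u^i(E^Qx)\le u^i(a^i)$. Thus $a^i$ is optimal in both budget sets, which gives (b).
\end{proof}

Let $N\subset M$ be the set of endowments with these properties. By (b), it is the set that Theorem 3 of BR declares to be null whenever $d\ge1$. By (c), it does not depend on the $u^i$. It is closed in $M$, because $\PP$ is compact and $a^i=E^Qe^i$. Efficient equilibria clear markets exactly, so $N$ is the same whether or not disposal is allowed.

\begin{ex}\label{three}
Let $I=2$ and $S=3$. Let $\PP$ be the segment between $F=(\frac13,\frac13,\frac13)$ and $B=(\frac16,\frac13,\frac12)$, so that $W$ is spanned by $(1,-2,1)$. Take $e^1=(13,2,15)/20$. For $Q=F$ and $P=(F+B)/2$, the ratio $Q/P$ is proportional to $\psi=(20,15,12)$, and
$$\psi\,(e^1-\tfrac12)=(3,-6,3)\in W.$$
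Equal division is therefore an equilibrium allocation, although $E^Fe^1\neq E^Be^1$.

The example is robust. Since $P$ and $B-F$ span $V$, condition \eqref{key} holds whenever
$$g(P)=\big\langle B-F,\ (F/P)(e^1-E^Fe^1)\big\rangle$$
has a zero in $\PP$. Here $g(F)=1/60$ and $g(B)=-1/45$. These signs persist near $e$, so $e$ is an interior point of $N$.
\end{ex}

\section{Generic Inefficiency and the Number of Agents}

We now determine how small $N$ has to be. For $1\le d\le S-1$, let
\begin{equation}\label{r}
r=\min\{2d,\ S-1,\ (I-1)d,\ (S-1-d)d\},\qquad \kappa=(I-1)d-r.
\end{equation}
We say that a statement holds for \emph{generic} $\PP$ of dimension $d$ if there is a polynomial $\pi$, not identically zero on $(\inte\Delta)^{d+1}$, such that the statement holds for every $d$--dimensional set of priors in the affine hull of any $R_0,\dots,R_d\in\inte\Delta$ with $\pi(R_0,\dots,R_d)\ne0$. This restricts neither the shape nor the size of $\PP$.

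\begin{thm}\label{dim}
Let Assumption \ref{A} hold and $1\le d\le S-1$.
\begin{enumerate}
\item For every $\PP$ of dimension $d$, the Hausdorff dimension of $N$ is at most $\dim M-\kappa$.
\item For generic $\PP$ of dimension $d$, the set $N$ contains a smooth manifold of dimension $\dim M-\kappa$.
\end{enumerate}
\end{thm}

The proof is in Appendix A. Once the $a^i$ are eliminated, \eqref{key} consists of $(I-1)d$ equations, and $r$ is the number of them that can be met by adjusting $P$ and $Q$. The main work is to show that the four terms in \eqref{r} are the only obstructions. We do this with priors built from the powers of one random variable.

\begin{cor}\label{four}
The set $N$ is null for every $\PP$ of dimension $d\ge1$, unless
$$I=2\text{ and }S\ge d+2,\qquad\text{or}\qquad I=3\text{ and }S\ge\max\{d+3,\,2d+1\}.$$
In these two cases, $N$ has nonempty interior for generic $\PP$. For $I\ge4$, the codimension of $N$ is always at least $(I-3)d$.
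\end{cor}

\begin{proof}
We have $\kappa=0$ if and only if $I\le3$, $(I-1)d\le S-1$, and $I-1\le S-1-d$. The last claim follows from $r\le2d$.
\end{proof}

The exception for three agents is due to ambiguity aversion. Suppose, in place of Assumption \ref{A}, that all agents maximize $E^Qu^i(c)$ for one common $Q\in\PP$. Proposition \ref{char} then holds with this $Q$ fixed, and the proof of Theorem \ref{dim}.1 applies with $d$ in place of $2d$. So three agents suffice for generic inefficiency. Two still do not, because Example \ref{three} uses only $Q=F$.

\section{Efficiency for Most Endowments}

Corollary \ref{four} leaves open whether $N$ is at least small in measure when $I\le3$. It is never all of $M$. To see this, take $F\ne B$ in $\PP$ and let $e^1$ be a small multiple of $B/F$. If \eqref{key} held with $\psi=Q/P$, its expectations under $F$ and $B$ would combine to give $E^F\psi(e^1-a^1)^2=0$, which is impossible. As $N$ is closed, $\mu(N)<1$ whenever $d\ge1$. We show that no bound below one holds uniformly.

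Let $\Omega=\{0,1\}^n$ record $n$ tosses of a coin. Let $F$ be the law of independent fair tosses, and $B$ the law of independent tosses with probability $q$ of heads. The priors are
\begin{equation}\label{coin}
\PP=\{(1-\theta)F+\theta B:\ 0\le\theta\le\epsilon\}.
\end{equation}
Any two of them differ by at most $\epsilon$ on every event.

\begin{thm}\label{most}
Fix $q\in(\frac12,1)$ and $\epsilon\in(0,1]$, and let Assumption \ref{A} hold with the priors \eqref{coin}. If $I=2$ or $I=3$, then $\mu(N)\to1$ as $n\to\infty$. If $I\ge4$, then $\mu(N)=0$ for all $n$.
\end{thm}

For three agents we must solve two equations with two parameters. We write the endowments as one complex random variable $z=e^1+\im e^2$ and reduce the problem to the behavior of a plane curve. With $L=B/F$, let
\begin{equation}\label{Y}
Y(t)=E^B\left[\frac{z-E^Fz}{1+tL}\right],\qquad t\ge0.
\end{equation}
We say that a continuous complex curve \emph{winds} on an interval if there is a compact subinterval on which it has no zero and its argument increases by more than $2\pi$.

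\begin{lem}\label{wind}
Let $z:\Omega\to\mathbb C$. If $Y$ winds on $(0,\epsilon]$, there are $P,Q\in\PP$ and $a\in\mathbb C$ such that the real and imaginary parts of $(Q/P)(z-a)$ lie in $W$.
\end{lem}

\begin{proof}
Let $X=Y(0)=E^Bz-E^Fz$. If $X=0$, take $P=Q=F$ and $a=E^Fz$. Otherwise, since $Y$ winds, there are $t\in(0,\epsilon]$ and $\beta>0$ with $Y(t)=-\beta X$. For $\lambda\in[0,1]$, put
$$P=\frac{F+tB}{1+t},\qquad Q=\frac{F+\lambda tB}{1+\lambda t},\qquad a=E^Qz=E^Fz+\frac{\lambda t}{1+\lambda t}X.$$
Both priors lie in $\PP$, and $Q/P$ is a positive multiple of
$$\phi_\lambda=\frac{1+\lambda tL}{1+tL}=\lambda+\frac{1-\lambda}{1+tL}.$$
Therefore $E^B[\phi_\lambda(z-a)]=f(\lambda)X$, where
$$f(\lambda)=\lambda-(1-\lambda)\beta-\frac{\lambda t}{1+\lambda t}E^B\phi_\lambda .$$
The function $f$ is real and continuous, with $f(0)=-\beta<0$ and $f(1)=1/(1+t)>0$. At a zero of $f$, the variable $(Q/P)(z-a)$ has mean zero under $B$. It has mean zero under $P$ by the choice of $a$. Since $P$ and $B$ span $V$, the claim follows.
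\end{proof}

Thus the market's prior is used to align two vectors in the plane, and the agents' prior to make them cancel. Appendix B shows that $Y$ winds for most endowments. The likelihood ratio $L$ takes values on many different scales, and at each scale the direction of $Y$ is driven mainly by a new group of states.

\section{The Worst--Case Loss and the Robustness of Arrow--Debreu Equilibria}

The preceding results concern exact efficiency. We now ask how much an equilibrium can lose. For an allocation $c$, let
$$\eta(c)=\sum_i(u^i)^{-1}\big(U^i(c^i)\big)$$
be the sum of the certainty equivalents. By Jensen's inequality, $\eta(c)\le E^P\sum_ic^i$ for every $P\in\PP$. It follows that $\eta(c)$ is the smallest sure aggregate endowment with which the utilities $U^i(c^i)$ can be delivered. This is Debreu's coefficient of resource utilization, and $1-\eta(c)$ is the loss.

For $\psi\in\XX_{++}$, let $P_\psi=\psi P/E^P\psi$ be the pricing measure that belongs to $P$. Define
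$$\gamma_I(\PP)=\inf_{\psi\in\XX_{++}}\ \min_{P^1,\dots,P^I\in\PP}\ \sum_\omega\min_iP^i_\psi(\omega).$$
The diameter of $\PP$ in Hilbert's projective metric is
$$D=\max_{P,Q\in\PP}\ \max_{\omega,\omega'}\ \log\frac{P(\omega)Q(\omega')}{P(\omega')Q(\omega)}.$$

\begin{thm}\label{loss}
Let $\PP$ be any set of priors and $I\ge2$.
\begin{enumerate}
\item Under Assumption \ref{A}, every Knight--Walras equilibrium for any $e\in M$ satisfies $\eta(c)\ge\gamma_I(\PP)$.
\item We have $\exp(-D)\le\gamma_I(\PP)\le\gamma_2(\PP)=1-\tanh(D/4)$.
\item The bound in part 1 is sharp. If $d\ge1$ and $\delta>0$, there are $e\in M$, a common exponential Bernoulli utility, and an equilibrium in which total consumption is below $\gamma_I(\PP)+\delta$ in every state.
\end{enumerate}
\end{thm}

\begin{proof}
1. At the price $\psi$, agent $i$ can afford the constant
\begin{equation}\label{k}
k^i=\min_{P\in\PP}E^{P_\psi}e^i .
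\end{equation}
If $P^i$ attains this minimum, then
$$\eta(c)\ge\sum_ik^i=\sum_\omega\sum_iP^i_\psi(\omega)e^i(\omega)\ge\sum_\omega\min_iP^i_\psi(\omega)\ge\gamma_I(\PP).$$

2. The cross ratios in the definition of $D$ do not change when $P,Q$ are replaced by $P_\psi,Q_\psi$. Since $Q_\psi/P_\psi\ge1$ in some state, we have $Q_\psi\ge\exp(-D)P_\psi$ in all states. This gives the first inequality. The second follows by repeating a prior.

For $I=2$, note that $\sum_\omega\min\{P_\psi(\omega),Q_\psi(\omega)\}=1-\max_{A\subset\Omega}\big(P_\psi(A)-Q_\psi(A)\big)$. The log odds of a nontrivial event under the two measures differ by at most $D$. The logistic function rises by at most $\tanh(D/4)$ over an interval of length $D$, so $\gamma_2(\PP)\ge1-\tanh(D/4)$. For the converse, let $P,Q,\omega,\omega'$ attain $D$, with $\omega\neq\omega'$. Put $\psi=(PQ)^{-1/2}$ on $\{\omega,\omega'\}$ and let $\psi$ tend to zero elsewhere. In the limit, both measures live on $\{\omega,\omega'\}$ and give $\omega$ the log odds $D/2$ and $-D/2$. Their overlap is $1-\tanh(D/4)$.

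3. By part 2 we may assume $\gamma_I(\PP)+\delta<1$. Choose $\psi$ and $P^1,\dots,P^I$ with $\sum_\omega\min_iP^i_\psi(\omega)<\gamma_I(\PP)+\delta$. In each state, give almost all of the endowment to an agent for whom $P^i_\psi(\omega)$ is smallest. We obtain $e\in M$ for which the numbers \eqref{k} satisfy $\sum_ik^i<\gamma_I(\PP)+\delta$.

Let $u^i(x)=-\exp(-\nu x)$, and let $c^i_\nu$ be optimal in the compact set $\mathbb B(\psi,e^i)$. Let $p>0$ be the smallest probability that a prior gives to a state. From $U^i(c^i_\nu)\ge u^i(k^i)$ we get $p\exp(-\nu c^i_\nu)\le\exp(-\nu k^i)$, that is,
$$c^i_\nu\ge k^i-\nu^{-1}\log(1/p).$$
On the other hand, $E^{P_\psi}c^i_\nu\le k^i$ for a minimizer $P$ in \eqref{k}, by the budget constraint. As $P_\psi$ has full support, $c^i_\nu\to k^i$ as $\nu\to\infty$. For large $\nu$ we thus have $\sum_ic^i_\nu<\gamma_I(\PP)+\delta<1$, and $(\psi,c_\nu)$ is an equilibrium.
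\end{proof}

The loss is therefore at most $D$, whatever the numbers of agents and states. This rules out a collapse of trade under small uncertainty.

\begin{cor}\label{robust}
Fix $\Omega$, $e\in M$, and Bernoulli utilities as in Assumption \ref{A}. Let $\PP_n$ converge to $\{P_0\}\subset\inte\Delta$ in the Hausdorff metric. Let $(\psi_n,c_n)$ be any Knight--Walras equilibrium for $\PP_n$, normalized by $\max_\omega\psi_n(\omega)=1$. Then $\psi_n\to1$ and $c^i_n\to E^{P_0}e^i$ for all $i$.
\end{cor}

\begin{proof}
The sequence is bounded, so it suffices to identify the limit $(\psi,c)$ of a convergent subsequence. The Hilbert diameters tend to zero, and Theorem \ref{loss} gives
$$1\le\sum_i(u^i)^{-1}\big(E^{P_0}u^i(c^i)\big)\le\sum_iE^{P_0}c^i\le1.$$
By strict concavity the $c^i$ are constants, and they add up to one. Choose $i$ with $c^i>0$. By Lemma \ref{foc}, $\psi_n$ is eventually proportional to ${u^i}'(c^i_n)Q_n/P_n$ with $P_n,Q_n\in\PP_n$. This vector tends to a positive constant, so $\psi=1$. The budget constraints now give $c^i\le E^{P_0}e^i$ for all $i$. Both sides add up to one, so equality holds.
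\end{proof}

Equilibria exist by Example \ref{const}. With normalized prices, the equilibrium correspondence is thus continuous at pure risk, contrary to Theorem 6.1 of BR.

Their argument does apply if one adds $\sum_ic^i=1$ to Definition \ref{KW}. The budget constraints then force $\psi(c^i-e^i)\in W$, and $W=\{0\}$ when $\PP$ has full dimension. But if some $e^i$ is not constant, Corollary \ref{robust} shows that $c=e$ is not an equilibrium allocation for $\PP$ close to $\{P_0\}$. Under that reading, such economies have no equilibrium at all.

\section{Conclusion}

In the multiple prior benchmark without aggregate uncertainty, generic inefficiency under every nonlinear pricing expectation holds exactly from four agents on. With fewer agents, the priors of the market and of the traders can adjust to make net trades free of ambiguity in the mean, and in the coin economies they do so for most endowments. The largest possible loss is $1-\gamma_I(\PP)$, which vanishes with the Hilbert diameter of the priors.

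Our proofs rely on the fact that efficient allocations are constant. We do not know whether four agents still suffice when multiple prior agents face aggregate uncertainty.

\appendix

\section{The Dimension of $N$}

Let $V_{++}=V\cap\XX_{++}$. Define the real analytic map
$$\Phi:V_{++}^2\times\RR^{I-1}\times W^{I-1}\to\XX^{I-1},\qquad \Phi^i(P,Q,a,w)=a^i+\frac PQ\,w^i .$$
By Proposition \ref{char}, $N$ consists of the values of $\Phi$ in $M$ for which $P$ and $Q$ are positive multiples of priors in $\PP$. At a point of the domain, put $\psi=Q/P$ and
\begin{gather*}
V_\psi=\{v\in V:\langle v,\psi\rangle=0\},\\
T=P^{-1}V+Q^{-1}V,\qquad H=w^1V_\psi+\dots+w^{I-1}V_\psi .
\end{gather*}
Since $\langle P,\psi\rangle>0$, we have $\dim V_\psi=d$. Let $\rho$ be the rank of the bilinear form $\langle\cdot,\cdot\rangle$ on $T\times H$.

\begin{lem}\label{rank}
The derivative of $\Phi$ has rank $(I-1)(S-d)+\rho$, and $\rho\le r$.
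\end{lem}

\begin{proof}
Differentiating and multiplying by $\psi$ gives
$$\psi\,\dot\Phi^i=\dot a^i\psi+\dot w^i+hw^i,\qquad h=\dot P/P-\dot Q/Q .$$
For each $i$, the first two terms range freely over $\RR\psi+W=V_\psi^\perp$, which has dimension $S-d$. The vector $h$ ranges over $T$. Modulo $V_\psi^\perp$, the map $h\mapsto(hw^i)_i$ has kernel $T\cap H^\perp$, and hence rank $\rho$.

The constant $1$ lies in both $P^{-1}V$ and $Q^{-1}V$, so $\dim T\le\min\{2d+1,S\}$. It is also orthogonal to $H$, so $\rho\le\min\{2d,S-1\}$. Finally, the $w^i$ span a space of dimension at most $\min\{I-1,S-1-d\}$, and $\dim H$ is at most $d$ times this number.
\end{proof}

\begin{lem}\label{witness}
For all $I\ge2$ and $1\le d\le S-1$, there are linearly independent $R_0,\dots,R_d\in\inte\Delta$, with span $V$, and $w^1,\dots,w^{I-1}\in V^\perp$ such that $\rho=r$ at $P=R_0$, $Q=R_d$.
\end{lem}

\begin{proof}
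Rescaling the $R_k$ does not change $\rho$, so we need not normalize them. Let $x\in\XX_{++}$ have distinct entries and put $\Pi_k=\spn\{1,x,\dots,x^k\}$. By the Vandermonde determinant, any $S$ consecutive integer powers of $x$ form a basis of $\XX$. Take $R_k=x^k$. Then
$$V=\Pi_d,\qquad\psi=x^d,\qquad T=\spn\{x^{-d},\dots,x^d\}.$$
Let $\ell=S-1-d$. If $\ell=0$, then $r=0$ and there is nothing to show. Below, any $w^i$ that is not specified is zero.

\emph{Case 1: $d+2\le S\le2d+1$.} Here $1\le\ell\le d$ and $T=\XX$, so $\rho=\dim H$. Choose $w\ne0$ orthogonal to $\Pi_{S-2}$. No entry of $w$ vanishes, because elements of $\Pi_{S-2}$ take arbitrary values on any $S-1$ states. Since $d+\ell-1=S-2$, we have $w\,\Pi_{\ell-1}\subset W$.

If $I=2$ or $\ell=1$, then $r=d$, and $w^1=w$ gives $\dim H=d$.

If $I\ge3$ and $\ell\ge2$, then $r=S-1$. Take $w^1=w$ and $w^2=wx^{\ell-1}$. On $V\times V$ consider the linear maps
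$$\Gamma(v,v')=v+x^{\ell-1}v',\qquad\Lambda(v,v')=\big(\langle v,\psi\rangle,\langle v',\psi\rangle\big).$$
Then $H=w\,\Gamma(\ker\Lambda)$. As $\ell\le d$, the image of $\Gamma$ is $\Pi_{S-2}$, and its kernel contains $(x^{\ell-1},-1)$ and $(x^\ell,-x)$. The images of these two pairs under $\Lambda$ have determinant
\begin{multline*}
\langle x^\ell,\psi\rangle\langle1,\psi\rangle-\langle x^{\ell-1},\psi\rangle\langle x,\psi\rangle\\
=\frac12\sum_{\omega,\omega'}\psi(\omega)\psi(\omega')\big(x(\omega)^{\ell-1}-x(\omega')^{\ell-1}\big)\big(x(\omega)-x(\omega')\big)>0 .
\end{multline*}
Hence $\ker\Gamma+\ker\Lambda=V\times V$. It follows that $H=w\,\Pi_{S-2}$, which has dimension $S-1$.

\emph{Case 2: $d=1$, $S=4$, $I\ge3$.} Here $r=2$, and $V_\psi$ is spanned by $v=x-b$ for some $b>0$. The vectors $x^{-1}v=1-b/x$ and $xv=x^2-bx$ are independent modulo $V$. If $w^1,w^2$ is a basis of $W=V^\perp$, the matrix of the numbers $\langle h,w^iv\rangle$, with $h\in\{x^{-1},x\}$ and $i\in\{1,2\}$, is therefore invertible.

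\emph{Case 3: larger $S$.} For fixed $d$ and $I$, the number $r$ stays constant from the largest $S$ treated so far on. It suffices to show that an example with $S$ states yields one with $S+1$ states and the same $\rho$. Split one state into two. Divide the corresponding entry of each $v\in V$ equally between the two copies, and repeat the entry of each $w^i$. The entries of $\psi$ and of each $h\in T$ are then repeated as well. The numbers $\langle v,w^i\rangle$, $\langle v,\psi\rangle$ and $\langle h,w^iv\rangle$ are unchanged, and so is $\rho$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dim}]
Note that $(I-1)(S-d)+r=\dim M-\kappa$.
\begin{enumerate}
\item \emph{Upper bound.} If the derivative of a $C^\infty$ map between Euclidean spaces has rank at most $k$ everywhere, its image has Hausdorff dimension at most $k$ (Federer, 1969, Theorem 3.4.3). Part 1 now follows from Lemma \ref{rank}.

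\item \emph{Generic priors.} Let $\bar w^i$ be the vectors of Lemma \ref{witness}. For arbitrary linearly independent $R_0,\dots,R_d\in\inte\Delta$ with span $V$, take $P=R_0$ and $Q=R_d$, and let $w^i$ be the orthogonal projection of $\bar w^i$ on $V^\perp$. The vectors $R_k/R_0$ and $R_k/R_d$ span $T$, and the vectors $w^i(R_k-\langle R_k,\psi\rangle R_0)$ span $H$. So $\rho$ is the rank of a matrix whose entries are rational functions of the $R_k$. By Lemma \ref{witness}, some minor of order $r$ is not identically zero (a minor of order zero being $1$). Let $\pi$ be its numerator times the Gram determinant of the $R_k$. Whenever $\pi\neq0$, the map $\Phi$ reaches the rank $\dim M-\kappa$ at some point.

\item \emph{A manifold in $N$.} Fix such $R_k$ and a $d$--dimensional $\PP$ in their affine hull. Since $\Phi$ is analytic on a connected domain, it has its maximal rank $\dim M-\kappa$ on a dense open set. Let $O$ be the set of points at which $\Phi\in M$ and $P,Q$ lie in the interior, relative to $V$, of the cone generated by $\PP$. This set is open. It is nonempty, as we may take $a^i=1/I$ and $w^i=0$. So $O$ contains a point of maximal rank. By the constant rank theorem, $\Phi(O)\subset N$ contains a manifold of dimension $\dim M-\kappa$.\qedhere
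\end{enumerate}
\end{proof}

\section{The Coin Economy}

We rescale the curve \eqref{Y} to obtain a Gaussian limit that is invariant under a change of scale. A similar device is used for the real zeros of random polynomials by Dembo et al.\ (2002).

\begin{proof}[Proof of Theorem \ref{most}]
The case $I\ge4$ is covered by Corollary \ref{four}. Under $\mu$, the vectors $(e^1(\omega),\dots,e^I(\omega))$ are independent across states and uniform on a simplex. For $I=3$, let $z=e^1+\im e^2$. For $I=2$, let $z=e^1+\im y$, where the $y(\omega)$ are further independent variables, uniform on $[0,1]$. By Lemma \ref{wind} and Proposition \ref{char}, it suffices to show that $Y$ winds on $(0,\epsilon]$ with probability tending to one.

We write $\mathbf E$ for the expectation over $z$. The variables $\xi(\omega)=z(\omega)-\mathbf Ez(\omega)$ are independent and identically distributed. Their law does not depend on $n$ and has an invertible covariance matrix $\Sigma$ on $\RR^2=\mathbb C$. Let $\sigma^2=\mathbf E|\xi(\omega)|^2$ and $\bar\xi=E^F\xi$, so that $z-E^Fz=\xi-\bar\xi$.

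\begin{enumerate}
\item \emph{Rescaling.} Let $\alpha=q/(1-q)>1$. Let $b_k=\binom nkq^k(1-q)^{n-k}$, with $b_k=0$ outside $\{0,\dots,n\}$, and let $m=\lfloor(n+1)q\rfloor$. Then $b_m=\max_kb_k\ge1/(n+1)$. Since $b_{k+1}/b_k=\alpha(n-k)/(k+1)$, we have $b_{m+j}/b_m\to1$ for each fixed $j\in\mathbb Z$.

Let $\Omega_j$ be the set of states with $m+j$ heads. On $\Omega_j$ we have $L=\alpha^jL_*$, where $L_*=2^nq^m(1-q)^{n-m}$. This number grows exponentially, because
$$n^{-1}\log L_*\to\log2+q\log q+(1-q)\log(1-q)>0 .$$
For $\tau>0$, define
$$Z_n(\tau)=\frac{2^n}{L_*}\binom nm^{-1/2}Y(\tau/L_*)
=\binom nm^{-1/2}\sum_j\sum_{\omega\in\Omega_j}\frac{\alpha^j\,(\xi(\omega)-\bar\xi)}{1+\tau\alpha^j}.$$
Then $Z_n=\sum_jg_{n,j}f_j-\zeta_n$, where $\zeta_n$ collects the terms with $\bar\xi$ and
$$f_j(\tau)=\frac{\alpha^{j/2}}{1+\tau\alpha^j},\qquad g_{n,j}=\alpha^{j/2}\binom nm^{-1/2}\sum_{\omega\in\Omega_j}\xi(\omega).$$

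\item \emph{The Gaussian limit.} We use the identity $\alpha^j\binom n{m+j}=\binom nm\,b_{m+j}/b_m$. It gives $\sup_\tau|\zeta_n(\tau)|\le|\bar\xi|\binom nm^{1/2}/b_m$. As $\mathbf E|\bar\xi|^2=2^{-n}\sigma^2$, we obtain
$$\mathbf E\sup_\tau|\zeta_n(\tau)|^2\le\frac{\sigma^2}{L_*b_m}\to0 .$$
By the same identity, $g_{n,j}$ has covariance $(b_{m+j}/b_m)\Sigma$. So $\mathbf E|g_{n,j}|\le\sigma$ for all $n$ and $j$. For each $n$ these variables are independent. By the central limit theorem, any finite number of them converge jointly in law to independent $\mathcal N(0,\Sigma)$ variables $g_j$.

Fix $K>1$. On $[1/K,K]$ we have $0<f_j\le K\alpha^{-|j|/2}$. The expected supremum norm of $\sum_{|j|>J}g_{n,j}f_j$ is thus at most $\sigma K\sum_{|j|>J}\alpha^{-|j|/2}$, uniformly in $n$. The same bound holds with $g_j$ in place of $g_{n,j}$. Hence
$$Z=\sum_{j\in\mathbb Z}g_jf_j$$
almost surely converges locally uniformly on $(0,\infty)$, and $Z_n\to Z$ in law in $C([1/K,K],\mathbb C)$. The curves that wind form an open subset of this space.

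\item \emph{The limit winds with positive probability.} By partial fractions,
$$Z^*(\tau)=\frac{(1+\im\tau)^5}{\prod_{j=0}^5(1+\tau\alpha^j)}$$
is a complex linear combination of $f_0,\dots,f_5$. Its argument $5\arctan\tau$ increases from $0$ to $5\pi/2$. So there are $K>1$ and $\delta>0$ such that every curve within distance $2\delta$ of $Z^*$ on $[1/K,K]$ winds there. For large $J\ge5$, the tail $\sum_{|j|>J}g_jf_j$ has norm less than $\delta$ with positive probability. The finite sum $\sum_{|j|\le J}g_jf_j$ is independent of the tail. It lies within $\delta$ of $Z^*$ with positive probability, because $\Sigma$ is invertible.

\item \emph{The limit winds almost surely.} We have $f_{j+1}(\tau)=\alpha^{1/2}f_j(\alpha\tau)$. Shifting the sequence $(g_j)$ therefore replaces $Z(\tau)$ by $\alpha^{1/2}Z(\alpha\tau)$. The event that $Z$ winds on $(0,\infty)$ is invariant under this shift. An independent, identically distributed sequence is ergodic, so the event has probability zero or one. By step 3, it has probability one.

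\item \emph{Return to finite $n$.} Let $\delta'>0$. By step 4, there is $K$ such that $Z$ winds on $[1/K,K]$ with probability greater than $1-\delta'$. By step 2 and the portmanteau theorem for open sets, the same is true of $Z_n$ for large $n$. If $Z_n$ winds on $[1/K,K]$, then $Y$ winds on $(0,K/L_*]$. Since $K/L_*\le\epsilon$ for large $n$, we conclude that $\mu(N)>1-\delta'$ eventually.\qedhere
\end{enumerate}
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=1pt}

\item \textsc{Bei\ss ner, P., and F. Riedel} (2016): ``Knight--Walras Equilibria,'' arXiv:1605.04385.

\item \textsc{Beissner, P., and F. Riedel} (2019): ``Equilibria under Knightian Price Uncertainty,'' \emph{Econometrica}, 87, 37--64.

\item \textsc{Billot, A., A. Chateauneuf, I. Gilboa, and J.-M. Tallon} (2000): ``Sharing Beliefs: Between Agreeing and Disagreeing,'' \emph{Econometrica}, 68, 685--694.

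\item \textsc{Birkhoff, G.} (1957): ``Extensions of Jentzsch's Theorem,'' \emph{Transactions of the American Mathematical Society}, 85, 219--227.

\item \textsc{Chateauneuf, A., R.-A. Dana, and J.-M. Tallon} (2000): ``Optimal Risk-Sharing Rules and Equilibria with Choquet-Expected-Utility,'' \emph{Journal of Mathematical Economics}, 34, 191--214.

\item \textsc{Cohen, S. N., and E. Fausti} (2023): ``Hyperbolic Contractivity and the Hilbert Metric on Probability Measures,'' arXiv:2309.02413.

\item \textsc{Debreu, G.} (1951): ``The Coefficient of Resource Utilization,'' \emph{Econometrica}, 19, 273--292.

\item \textsc{Dembo, A., B. Poonen, Q.-M. Shao, and O. Zeitouni} (2002): ``Random Polynomials Having Few or No Real Zeros,'' \emph{Journal of the American Mathematical Society}, 15, 857--892.

\item \textsc{Echenique, F., and F. Pourbabaee} (2024): ``Individual and Collective Welfare in Risk Sharing with Many States,'' arXiv:2401.07337.

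\item \textsc{Federer, H.} (1969): \emph{Geometric Measure Theory}. Springer.

\item \textsc{Geanakoplos, J., and H. Polemarchakis} (1986): ``Existence, Regularity, and Constrained Suboptimality of Competitive Allocations When the Asset Market Is Incomplete,'' in \emph{Essays in Honor of Kenneth J. Arrow}, Vol.~3. Cambridge University Press.

\item \textsc{Reeb, D., M. J. Kastoryano, and M. M. Wolf} (2011): ``Hilbert's Projective Metric in Quantum Information Theory,'' arXiv:1102.5170.

\item \textsc{Riedel, F., and P. Beissner} (2014): ``Non-Implementability of Arrow--Debreu Equilibria by Continuous Trading under Knightian Uncertainty,'' arXiv:1409.6940.

\end{list}

\end{document}
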